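\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}}

\title{SortIt! Bounding the Barrier of Merged Models \textit{by Sorting}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two wide, randomly initialized two-layer ReLU networks can be aligned so that interpolating their weights nearly interpolates their outputs. The main theorem of ZipIt!\ measures how much redundancy helps. If two networks with $d$ inputs and $h$ neurons reduce to $r$ and $r'$ neurons, the error is $\tilde O((h^2/n)^{-1/(2d+4)})$ when $n=r+r'-h$ is positive, and zero otherwise. The original proof bins the neurons, bounds how many are left unmatched, and tunes the bin size against an estimate imported from earlier work. We give a short, self-contained proof that \textit{sorts} the neurons of each network by one real number and pairs them by rank. No neuron is left unmatched and no parameter is tuned. The proof covers the whole interpolation path at once, and it improves the exponent to $1/(2d+2)$.
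\end{abstract}

\section{Introduction}
Averaging the weights of two networks is a cheap way to combine them, provided that their neurons have been lined up first. \citet{entezari} proved that a permutation can do this for wide two-layer networks at initialization. \citet{zipit} extended the result to networks with redundant neurons, in support of their merging method ZipIt!. Both proofs match neurons that fall in the same cell of a grid, and much of the work goes into the neurons for which this fails.

We reprove the theorem of \citet{zipit} from two observations.

First, \textit{matching is easy on a line}. The total distance between two sorted lists is the area between their counting functions. To put neurons on a line, we interleave the binary digits of their input weights and insert a zero after each round. The zeros ensure that neurons with nearby keys have nearby weights.

Second, \textit{one concentration bound is enough}. The area above is the integral of the absolute value of a sum of independent centered terms. The largest error along the interpolation path is at most the integral of the absolute value of its derivative, which is again such a sum.

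We state the result in Sec.~\ref{sec:result} and give the entire proof in Sec.~\ref{sec:proof}. Sec.~\ref{sec:analysis} compares it with the original and discusses the dependence on the dimension.

\section{Related Work}
Our argument connects the theory of model merging with a sorting technique from optimal transport.

\paragraph{Proving Linear Mode Connectivity.}
The grid argument is due to \citet[Theorem 3.1]{entezari}. \citet[Appendix G]{zipit} combine it with the zero-type neurons of \citet{simsek}, and refer to Entezari et al.\ for the passage from matched weights to outputs. \citet{ferbach} work instead from Wasserstein convergence rates for empirical measures. They treat deep networks, and for two layers with Gaussian weights and $d\ge5$ they reach error $\epsilon$ at width about $\epsilon^{-d}$. That exponent is better than ours, and our aim is only a simpler proof. \citet{zhan} obtain a dimension-free rate in a different, teacher-student setting.

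\paragraph{Matching by Sorting.}
\citet{bernton} pair two samples by sorting them along the Hilbert curve. \citet{li} prove a convergence rate for this coupling, which is the closest precedent for our matching estimate. \citet{sverdlov} study the same order as a canonical form for point clouds. Interleaving digits is classical \citep{morton}, and leaving gaps between the resulting numbers is the idea behind the space-filling curve of \citet{lebesgue}.

\paragraph{A Note on Novelty.}
We keep two ideas from the original proof. Filling vacant positions with copies of the other network's rows is due to \citet{zipit}, and exploiting cancellation in the output weights is due to \citet{entezari}. Our contribution is to replace the rest by sorting. We use a key that can be verified in a few lines, so that no curve has to be constructed, and we reduce both probabilistic steps to the same standard estimate.

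\section{Background and Motivation}\label{sec:background}
A network $\theta$ of width $h$ is a list of $h$ neurons $(v_i,w_i)$, each with an \textit{output weight} $v_i\in\R$ and a \textit{row} $w_i\in\R^d$. It computes
\[
f_\theta(x)=\sum_{i=1}^h v_i\,\sigma(\langle w_i,x\rangle),\qquad \sigma(z)=\max(z,0).
\]

\paragraph{The Transformations.}
\citet{zipit} allow transformations $T=P\circ U\circ M$. The reduction $M$ deletes zero-type neurons: those with output weight $0$, and groups with a common row whose output weights sum to $0$. The expansion $U$ restores width $h$, and may do so by adding neurons with output weight $0$ and arbitrary rows. Finally, $P$ permutes the neurons. None of these changes $f_\theta$. Given two networks, two such transformations and an input $x$, the \textit{barrier} at $\alpha\in[0,1]$ is $|\Delta(\alpha)|$, where
\[
\Delta(\alpha)=f_{\alpha T(\theta)+(1-\alpha)T'(\theta')}(x)-\alpha f_\theta(x)-(1-\alpha)f_{\theta'}(x).
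\]

\paragraph{The ZipIt!\ Bound.}
Let all weights be independent, with row entries uniform on $[-1/\sqrt d,1/\sqrt d]$ and output weights uniform on $[-1/\sqrt h,1/\sqrt h]$. Let $r,r'\le h$ be the reduced widths, and put
\[
n=\max(r+r'-h,\,0).
\]
Theorem 1 of \citet{zipit} says that for each $x$ with $\|x\|_2=\sqrt d$, with probability $1-\delta$, some $T,T'$ achieve
\begin{equation}\label{eq:zipit}
|\Delta(\alpha)|=\tilde O\big((h^2/n)^{-\frac1{2d+4}}\big)\quad\text{if }n>0,
\qquad \Delta(\alpha)=0\quad\text{if }n=0 .
\end{equation}
Their Theorem 1.1 replaces the two uniform laws by continuous laws on the same intervals, with the output weights centered.

\paragraph{Problems with Binning.}
A grid cell rarely holds the same number of rows from both networks, so matching within cells leaves some rows over. Large cells give poor matches, while small cells give many leftovers. The two errors have to be estimated separately and then balanced. Pairing by rank avoids this, since two lists of equal length always pair off completely.

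\section{A Theoretical Result}\label{sec:result}
Write $Q=[-1/\sqrt d,1/\sqrt d]^d$. All logarithms are natural.

\begin{theorem}\label{thm:main}
Let $\theta,\theta'$ have width $h$ and reduce to $(v_i,w_i)_{i\le r}$ and $(v'_i,w'_i)_{i\le r'}$. Assume that these rows and output weights are all independent, that the rows share one distribution on $Q$, and that the output weights are centered and lie in $[-1/\sqrt h,1/\sqrt h]$. Let $n=\max(r+r'-h,0)$.

There are transformations $T,T'$, depending only on the two networks, with the following property. If $n=0$, then $\Delta(\alpha)=0$ for all $x$ and $\alpha$. If $n>0$, then for each $x$ with $\|x\|_2=\sqrt d$ and each $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\sup_{\alpha\in[0,1]}|\Delta(\alpha)|\le 12\sqrt d\,\log(4/\delta)\,\big(h^2/n\big)^{-\frac1{2d+2}} .
\end{equation}
\end{theorem}

\paragraph{Implications.}
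Since $h^2/n\ge1$, Eq.~\ref{eq:main} implies Eq.~\ref{eq:zipit}, for both the uniform and the non-uniform version. Sec.~\ref{sec:analysis} shows that this holds even if $\tilde O$ may not hide a dependence on $d$. If a fraction at least $\Gamma$ of each network is redundant, then $r+r'-h\le(1-2\Gamma)h$, which gives the form of the bound in the main text of \citet{zipit}.

We place the sampling assumption on the neurons that survive reduction, as the original proof does. This includes the case in which all $h$ neurons are drawn from continuous laws. There, almost surely no output weight vanishes and no two rows coincide, so $r=r'=h$.

\section{Theorem 1 Proof}\label{sec:proof}

\subsection{Two Tools}

\paragraph{How do we sort vectors?}
We give each row a real key that determines it continuously.

\begin{lemma}\label{lem:key}
There is a Borel map $\kappa:Q\to[0,1]$ with $\|w-w'\|_2\le4\,|\kappa(w)-\kappa(w')|^{1/(d+1)}$ for all $w,w'\in Q$.
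\end{lemma}

\begin{proof}
Rescale each coordinate of $w$ affinely to $[0,1]$ and write it in binary, using $1=0.111\ldots$ and otherwise preferring terminating expansions. Let $b_k$ be the string formed by the $k$th digits of the $d$ coordinates, and define, in binary,
\[
\kappa(w)=0.\,b_1\,0\,b_2\,0\,b_3\,0\ldots
\]
For $w\ne w'$, let $k$ be the first index with $b_k\ne b'_k$. The rescaled coordinates differ by at most $2^{1-k}$, so $\|w-w'\|_2\le4\cdot2^{-k}$. The zero after $b_k$ has place value $\eta=2^{-k(d+1)}$. The parts of the two keys before this zero differ by at least $2\eta$, and the parts after it both lie in $[0,\eta]$. Hence $|\kappa(w)-\kappa(w')|\ge\eta$.
\end{proof}

\paragraph{What do we need from probability?}
Only the bound of \citet{hoeffding}, whose usual proof passes through an integral.

\begin{lemma}\label{lem:int}
Let $S(t)=\sum_i X_i(t)$, $t\in[0,1]$, be a finite sum of jointly measurable random functions. Suppose that for each $t$ the $X_i(t)$ are independent and centered, with $|X_i(t)|\le c_i$. Put $s=(\sum_i c_i^2)^{1/2}$. Then for every $L>0$,
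\[
\Pr\Big(\int_0^1|S(t)|\,dt>Ls\Big)\le2e^{-L^2/2}.
\]
\end{lemma}

\begin{proof}
Assume $s>0$ and set $\lambda=L/s$. By convexity, $\E e^{\pm\lambda X_i(t)}\le\cosh(\lambda c_i)\le e^{\lambda^2c_i^2/2}$. Jensen's inequality and independence then give
\[
\E e^{\lambda\int_0^1|S(t)|\,dt}\le\int_0^1\E\big[e^{\lambda S(t)}+e^{-\lambda S(t)}\big]\,dt\le2e^{L^2/2}.
\]
Apply Markov's inequality at level $e^{L^2}$.
\end{proof}

\subsection{The ``Sort'' Operation}
Note that $n\le\min(r,r')$. In each reduced network, sort the first $n$ neurons by the keys of their rows, breaking ties by index, and relabel them in this order. Then lay out the two networks as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Positions & $T(\theta)$ & $T'(\theta')$\\
\midrule
one for each $i\le n$ & $(v_i,w_i)$ & $(v'_i,w'_i)$\\
one for each $n<i\le r$ & $(v_i,w_i)$ & $(0,w_i)$\\
one for each $n<i\le r'$ & $(0,w'_i)$ & $(v'_i,w'_i)$\\
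\bottomrule
\end{tabular}
\end{center}
This uses $r+r'-n\le h$ positions. Fill any others with $(0,0)$ in both networks. We have only added neurons of output weight $0$ and permuted, so $T$ and $T'$ are allowed.

A neuron is linear in its output weight, so a position with equal rows contributes nothing to $\Delta$. This settles the case $n=0$. From now on let $n>0$, fix $x$, and set $L=\sqrt{2\log(4/\delta)}>1$, so that $2e^{-L^2/2}=\delta/2$.

\subsection{Bounding the Barrier}

\paragraph{Paired keys are close.}
Let $u_1\le\dots\le u_n$ and $u'_1\le\dots\le u'_n$ be the sorted keys, and let $N(t)$ and $N'(t)$ count those that are at most $t$. Then $u_i\le t$ if and only if $i\le N(t)$, and likewise for $u'_i$. So there are $|N(t)-N'(t)|$ indices $i$ for which exactly one of $u_i,u'_i$ is at most $t$. In the labeling \textit{before} sorting, $N(t)-N'(t)$ is the sum of the $n$ independent centered terms $\ind\{\kappa(w_i)\le t\}-\ind\{\kappa(w'_i)\le t\}\in[-1,1]$. By Lemma~\ref{lem:int}, with probability at least $1-\delta/2$,
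\begin{equation}\label{eq:keys}
\sum_{i\le n}|u_i-u'_i|=\int_0^1|N(t)-N'(t)|\,dt\le L\sqrt n .
\end{equation}

\paragraph{The errors cancel.}
In the sorted labeling, let $z_i=\langle w_i,x\rangle$ and $z'_i=\langle w'_i,x\rangle$. Collecting the coefficient of each output weight gives
\[
\Delta(\alpha)=\sum_{i\le n}\Big[v_i\,g_{z_i,z'_i}(\alpha)+v'_i\,g_{z'_i,z_i}(1-\alpha)\Big],
\qquad
g_{z,z'}(\alpha)=\alpha\big[\sigma(\alpha z+(1-\alpha)z')-\sigma(z)\big].
\]
Each $g_{z,z'}$ is continuous and piecewise polynomial. We write a dot for $d/d\alpha$ and set $\dot g_{z,z'}=0$ at a kink. As $\sigma$ is $1$-Lipschitz, the product rule gives
\[
|\dot g_{z,z'}(\alpha)|\le(1-\alpha)|z-z'|+\alpha|z-z'|=|z-z'| .
\]
Now condition on the rows. They determine the sorting, so the relabeled output weights remain independent and centered. Thus $\dot\Delta(\alpha)$ is a sum of $2n$ independent centered terms, and the two with index $i$ are bounded by $|z_i-z'_i|/\sqrt h$. Since $\Delta(0)=0$, Lemma~\ref{lem:int} shows that with probability at least $1-\delta/2$,
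\begin{equation}\label{eq:cancel}
\sup_\alpha|\Delta(\alpha)|\le\int_0^1|\dot\Delta(\alpha)|\,d\alpha\le L\Big(\frac2h\sum_{i\le n}(z_i-z'_i)^2\Big)^{1/2}.
\end{equation}

\paragraph{Combining the two.}
With probability at least $1-\delta$, Eqs.~\ref{eq:keys} and~\ref{eq:cancel} both hold. Put $p=2/(d+1)\le1$. Then
\[
\frac1h\sum_{i\le n}(z_i-z'_i)^2
\le\frac{16d}{h}\sum_{i\le n}|u_i-u'_i|^{p}
\le16d\Big(\frac1h\sum_{i\le n}|u_i-u'_i|\Big)^{p}
\le16d\Big(\frac{L\sqrt n}{h}\Big)^{p}.
\]
The first step is Cauchy--Schwarz and Lemma~\ref{lem:key}. The second is concavity of $t^p$, applied to the $n$ differences together with $h-n$ zeros. The third is Eq.~\ref{eq:keys}. Substituting into Eq.~\ref{eq:cancel},
\[
\sup_\alpha|\Delta(\alpha)|\le4\sqrt{2d}\;L^{1+\frac1{d+1}}\,\big(h^2/n\big)^{-\frac1{2d+2}} .
\]
Since $L^{1+1/(d+1)}\le L^2=2\log(4/\delta)$ and $8\sqrt2<12$, Eq.~\ref{eq:main} follows. \hfill$\square$

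\section{Analysis}\label{sec:analysis}

\paragraph{Comparison with the Grid Proof.}
The original proof bounds the occupancy of each cell, takes a union bound over cells, and sums the discrepancies to count leftover rows. It then imports an output estimate with separate terms for matched and leftover rows. Finally, it chooses the cell size in terms of the unknown error and solves the resulting implicit inequality. Here Eq.~\ref{eq:keys} replaces the counting, Eq.~\ref{eq:cancel} is proved directly and treats all pairs alike, and concavity replaces the tuning. The ratio $h^2/n$ also gets a plain explanation: the keys move a total distance of order $\sqrt n$, and this is averaged over $h$ positions.

\paragraph{Input Dimension.}
Suppose the entries of each row are independent, as in \citet{zipit}. Then the factor $\sqrt d$ can be traded for a logarithm. With $\ell=\log(8h/\delta)$ and $n>0$, the same $T,T'$ satisfy
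\[
\sup_\alpha|\Delta(\alpha)|\le33\,\ell^{3/2}\,\big(h^2/n\big)^{-\frac1{2d+2}}
\]
with probability at least $1-\delta$. For $d\le\log h$ this follows from Eq.~\ref{eq:main}. For $d>\log h$ we have $(h^2/n)^{-1/(2d+2)}\ge h^{-1/(d+1)}\ge1/e$, so it suffices to bound the barrier by $12\ell$. For an unsorted row $w$, the variable $\langle w-\E w,x\rangle$ is a sum of independent centered terms bounded by $2|x_j|/\sqrt d$. Lemma~\ref{lem:int}, for constant functions and $s=2$, bounds its absolute value by $2\sqrt{2\ell}$ except with probability $\delta/(4h)$. There are at most $2h$ rows, so with probability at least $1-\delta/2$ every $|z_i-z'_i|$ is at most $4\sqrt{2\ell}$. Eq.~\ref{eq:cancel} then bounds the barrier by $8L\sqrt\ell\le12\ell$.

\paragraph{More than Two Models.}
When $r=r'=h$, each network is sorted without reference to the other. Given $m$ independent networks of this kind, one permutation per network therefore serves all pairs at once: by a union bound, Eq.~\ref{eq:main} holds for every pair with $\log(4m^2/\delta)$ in place of $\log(4/\delta)$. This is an analogue, at initialization, of the strong connectivity conjectured by \citet{sharma}.

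\section{Conclusion}
The ZipIt!\ bound follows from sorting each network by a scalar key and applying one concentration estimate twice. The alignment is explicit and does not depend on the input or the interpolation constant. Like the original theorem, the result concerns random weights and makes no claim about trained networks.

\end{document}
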